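# The Exact Range of Convergence of Asynchronous Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the relaxation factors $\omega$ for which over-relaxation converges when updates may use out-of-date data. Join two updates in a *conflict graph* when the later one fails to see the earlier, and let $\rho$ be the limiting spectral radius of the tails of this graph. Assume that delays are bounded, that each update sees the current value of its own unknown, and that every unknown is relaxed infinitely often. For every conflict graph with infinitely many edges, the iteration converges on all symmetric positive definite systems, in all such orders, if and only if $0<\omega\le 2/(1+\rho)$. With finitely many edges the range is the classical $0<\omega<2$. In particular, a delay bound $\tau\ge1$ permits exactly $0<\omega\le 2/(2\tau+1)$. When the updates form sweeps separated by barriers, we also find the exact threshold for each individual matrix if sweeps may be reversed, and for the matrices with a given bound on the largest eigenvalue if conflict patterns may be repeated.

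## 1. Introduction.

Ostrowski's theorem says that successive over-relaxation (SOR) converges on a symmetric positive definite system exactly when $0<\omega<2$. Leland and Rollett [10] showed that the order of updating may change from sweep to sweep without affecting this range, and called the resulting method asynchronous over-relaxation (AOR). Their proof treats each sweep as a permuted serial sweep, so every update sees all of its predecessors. On a parallel machine two updates may overlap in time, and then neither sees the other.

This note extends their theorem to overlapping updates. For every pattern of overlaps with bounded delay we find the exact set of relaxation factors that are safe for all positive definite systems. Their theorem is the case with no overlaps. Sufficient conditions involving the maximum delay were known [6, 15]. The main new point is a converse that matches the sufficient condition exactly, for each pattern separately. Sections 3 and 4 use the same ideas to obtain thresholds for sweeps that take account of the matrix, and the safe range for $p$ processors.

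## 2. Algorithm and convergence theory.

Let $By=c$ be a real symmetric positive definite system of order $n$, and let $D$ be the diagonal of $B$. Over-relaxation commutes with diagonal scaling, so we work with $Ax=b$, where $A=D^{-1/2}BD^{-1/2}$ has unit diagonal. Since $A$ is positive definite, its off-diagonal entries are bounded in modulus by some $\gamma<1$. We write $u_i$ for the $i$th coordinate vector and $\|x\|_A^2=x^TAx$.

Number the updates $t=1,2,\dots$ in the order in which they are written. Update $t$ relaxes unknown $i_t$ and *misses* a set $K_t$ of earlier updates. The AOR iteration is

$$\hat x_t=x_{t-1}-\sum_{j\in K_t}s_ju_{i_j},\qquad s_t=\omega\,(b-A\hat x_t)_{i_t},\qquad x_t=x_{t-1}+s_tu_{i_t}.\tag{1}$$

The *conflict graph* $\Gamma$ has vertices $1,2,\dots$ and joins $t$ to each $j\in K_t$. It has *delay at most $\tau$* if $t-j\le\tau$ on every edge. It is *periodic* if, for some $g\ge1$, the vertices $j,t$ are adjacent exactly when $j+g,t+g$ are. An order $(i_t)$ is *admissible* for $\Gamma$ if every unknown is relaxed infinitely often and adjacent updates relax different unknowns. The second condition says that each update knows the current value of its own unknown.

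For a finite graph $G$ let $\lambda(G)$ be the largest eigenvalue of its adjacency matrix. With $\Gamma[F]$ denoting an induced subgraph, put

$$\rho(\Gamma)=\lim_{T\to\infty}\ \sup\{\lambda(\Gamma[F]) : F\subset(T,\infty)\text{ finite}\}.$$

If the delay is at most $\tau$ then $\rho(\Gamma)\le2\tau$. Moreover $\rho(\Gamma)=0$ if $\Gamma$ has finitely many edges, and $\rho(\Gamma)\ge1$ otherwise.

The proof below rests on an energy identity, which gives convergence when a certain quadratic form is negative. A positive direction of that form shows only that the energy can rise temporarily. To obtain divergence we spread the direction over many copies of one finite pattern and make it an almost null vector of the matrix. This produces an eigenvalue of the iteration just above one.

**Theorem 2.1.** *Let $\Gamma$ have bounded delay and let $\rho=\rho(\Gamma)$. The AOR iteration with conflict graph $\Gamma$ converges for every symmetric positive definite system, every admissible order and every initial vector if and only if*

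$$0<\omega<2\quad\text{when }\rho=0,\qquad\qquad 0<\omega\le\frac{2}{1+\rho}\quad\text{when }\rho>0.\tag{2}$$

*If $\rho>0$ and $\omega>2/(1+\rho)$, there are a system, an admissible order and an initial vector for which the error is unbounded. If $\Gamma$ is periodic, this order can be taken to be the natural cyclic one.*

**Proof.** Let $\tau$ bound the delay. Put $e_t=x_t-A^{-1}b$ and $E_t=\|e_t\|_A^2$. For a finitely supported sequence $\sigma$ define

$$W(\sigma)=2\sum_t\sum_{j\in K_t}a_{i_ti_j}\sigma_t\sigma_j .$$

**Lemma 1.** *For $\omega\ne0$ and every $T$,*

$$E_T-E_0=-\Big(\frac2\omega-1\Big)\sum_{t\le T}s_t^2+W(s_1,\dots,s_T,0,0,\dots).\tag{3}$$

*Proof.* From (1),

$$(Ae_{t-1})_{i_t}=-\frac{s_t}{\omega}+\sum_{j\in K_t}a_{i_ti_j}s_j.\tag{4}$$

Substitute this in $E_t-E_{t-1}=2s_t(Ae_{t-1})_{i_t}+s_t^2$ and sum over $t$. $\square$

**Lemma 2.** *Let $\omega>0$ and let the order be admissible. Suppose there are $T_0$ and $r<2/\omega-1$ such that $W(\sigma)\le r\|\sigma\|^2$ for every finitely supported $\sigma$ vanishing on $[1,T_0]$. Then $e_t\to0$.*

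*Proof.* Only finitely many edges meet $[1,T_0]$. For $T\ge T_0+\tau$, therefore, (3) gives

$$0\le E_T\le\text{const}-\Big(\frac2\omega-1-r\Big)\sum_{T_0<t\le T}s_t^2 ,$$

so $\sum s_t^2<\infty$. Since $\Gamma$ has bounded degree, the series in (3) converge absolutely, and $E_t$ has a finite limit. By (4), $(Ae_{t-1})_{i_t}\to0$.

The sequence $e_t$ is bounded. Let $e_{t_k}\to z$ with $t_k\to\infty$, and put $J=\{i:(Az)_i=0\}$. Suppose that $J$ omits some unknown. Let $t_k'$ be the first time after $t_k$ at which an unknown outside $J$ is relaxed. The difference $e_{t_k'-1}-e_{t_k}$ is supported on $J$, so it is $A$-orthogonal to $z$. Hence

$$\|e_{t_k'-1}-z\|_A^2-\|e_{t_k}-z\|_A^2=E_{t_k'-1}-E_{t_k}\to0,$$

and $e_{t_k'-1}\to z$. Along a subsequence, $i_{t_k'}$ equals a fixed $i\notin J$. Then $(Az)_i=\lim(Ae_{t_k'-1})_{i}=0$, a contradiction. Thus $Az=0$, and the only limit point is $0$. $\square$

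Now assume (2). Since $\gamma<1$, in both cases we have $\gamma\rho<2/\omega-1$. Choose $r$ strictly between these numbers. On an edge $i_t\neq i_j$, so $|a_{i_ti_j}|\le\gamma$. By the definition of $\rho$, the hypothesis of Lemma 2 holds for large $T_0$. This proves sufficiency.

For necessity we first consider finite pieces of the iteration. A *sweep* relaxes each unknown once, and its updates miss no update from outside the sweep. It is specified by an order and by a conflict graph $G$, which we regard as a graph on the unknowns.

Let $C$ be a symmetric matrix with positive diagonal $D_C$. Let $C_G$ be obtained from $C$ by keeping the diagonal and the entries on edges of $G$, and setting the other entries to zero. Let $L$ keep the entries $c_{ik}$ for which $k$ precedes $i$ and is not adjacent to it. On the unscaled system with matrix $C$, the sweep maps the error $e$ to $e+s$, where

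$$Ms=-Ce,\qquad M=\frac{D_C}{\omega}+L,\qquad M+M^T=\frac{2D_C}{\omega}+C-C_G.\tag{5}$$

The matrix $M$ is triangular in the order of the sweep, so it is invertible. Write $NG$ for the disjoint union of $N$ copies of $G$.

**Lemma 3.** *Let $A$ be positive semidefinite with unit diagonal, of order $m$. Let $G$ be a graph on its indices, and suppose $\omega\lambda_{\max}(A_G)>2$. For every $\varepsilon>0$ there are an integer $N$ and a positive definite matrix $C$ of order $Nm$ with the following properties:*

1. *$\lambda_{\max}(D_C^{-1}C)\le\lambda_{\max}(A)+\varepsilon$.*
2. *For every order, the sweep on $C$ with conflict graph $NG$ has a real eigenvalue greater than $1$.*

*Proof.* Replacing $A$ by $(1-\eta)A+\eta I$ with small $\eta>0$ preserves the hypothesis and does not increase $\lambda_{\max}(A)$. So assume that $A$ is positive definite. Choose a unit vector $v$ with $v^TA_Gv>2/\omega$. For $N\ge2$ set

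$$\tilde A=A\oplus\dots\oplus A,\qquad w=N^{-1/2}(v,\dots,v),\qquad C_0=(I-ww^T)\tilde A(I-ww^T).$$

Then $C_0$ is positive semidefinite, its kernel is spanned by $w$, and $\lambda_{\max}(C_0)\le\lambda_{\max}(A)$.

The entries of $w$ and $\tilde Aw$ are $O(N^{-1/2})$, so every entry of $C_0-\tilde A$ is $O(1/N)$. In particular $D_{C_0}=I+O(1/N)$. The matrix $(C_0-\tilde A)_{NG}$ has at most $Nm^2$ nonzero entries, so

$$w^T(C_0)_{NG}\,w=v^TA_Gv+O(1/N).$$

Let $M_0$ be the matrix in (5) for $C_0$, the graph $NG$ and any order. Since $C_0w=0$,

$$2\,w^TM_0w=\frac2\omega-v^TA_Gv+O(1/N).$$

Fix $N$ so large that this is negative and $\lambda_{\max}(D_{C_0}^{-1}C_0)<\lambda_{\max}(A)+\varepsilon$.

The adjugate of $C_0$ is $\kappa ww^T$, where $\kappa>0$ is the product of the nonzero eigenvalues. Hence

$$\det(C_0+\delta M_0)=\kappa\,\delta\,w^TM_0w+O(\delta^2).$$

Fix $\delta>0$ so small that this is negative for each of the finitely many orders.

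Now put $C=C_0+\eta I$, whose sweep matrix is $M=M_0+(\eta/\omega)I$. For small $\eta>0$, property 1 holds and

$$\det(C+\delta M)<0<\det C .$$

Therefore $(C+\delta'M)e=0$ for some $\delta'\in(0,\delta)$ and some $e\ne0$. This says that $(I-M^{-1}C)e=(1+\delta')e$. $\square$

It remains to find a suitable finite pattern that recurs in $\Gamma$.

**Lemma 4.** *If $0<r<\rho$, there is a graph $G$ on $\{1,\dots,m\}$ with $\lambda(G)>r$ such that $\Gamma$ induces a translate of $G$ on infinitely many intervals of $m$ consecutive integers.*

*Proof.* Choose $r'\in(r,\rho)$ and $m$ with $(1-\tau/m)r'>r$. For any $T$ there is a nonnegative unit vector $\sigma$, finitely supported in $(T+m,\infty)$, with $2\sum_{\text{edges}}\sigma_t\sigma_j>r'$.

There are $m$ ways to cut the integers into consecutive intervals of length $m$, and each edge is cut by at most $\tau$ of them. For one of them, the uncut edges therefore contribute more than $r=r\|\sigma\|^2$. Some interval meeting the support of $\sigma$ then induces a graph with $\lambda>r$, and this interval lies in $(T,\infty)$. As there are only finitely many graphs on $\{1,\dots,m\}$, one of them occurs infinitely often. $\square$

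Let $\rho>0$ and $\omega>2/(1+\rho)$. Apply Lemma 4 with $\max(0,2/\omega-1)<r<\rho$. Take for $A$ the $m\times m$ matrix of ones. Then $\lambda_{\max}(A_G)=1+\lambda(G)>2/\omega$, and Lemma 3 supplies $N$ and $C$.

Choose intervals $I_1,I_2,\dots$ carrying $G$, with at least $\tau+1$ integers between each and the next. No edge joins two of them. Consider the system whose matrix is the direct sum of $C$ and the identity of order $\tau+1$, with the following order.

- The updates in $I_1,\dots,I_N$ relax the unknowns of $C$ in turn. The next $N$ intervals do the same, and so on.
- Any other update $t$ relaxes the extra unknown numbered $t\bmod(\tau+1)$.

This order is admissible. The extra unknowns are uncoupled, so the unknowns of $C$ undergo the sweep of Lemma 3 repeatedly. If the initial error is the eigenvector found there, the error is unbounded.

If $\Gamma$ has period $g$, we may assume that $I_1$ begins in $[1,g]$. Take $I_k=I_1+(k-1)P$, where $P\ge g+m+\tau$ is a multiple of $g$. Let $n=NP$. Place $C$ on the indices in $I_1\cup\dots\cup I_N$ and the identity on the others. The same argument then applies to the cyclic order $i_t\equiv t\pmod n$.

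Finally, suppose $\omega\le0$ or $\omega\ge2$. Take the identity matrix of order $\tau+1$ in cyclic order. Each update multiplies one component of the error by $1-\omega$, so the iteration does not converge. $\square$

**Corollary 2.2.** *Let $\tau\ge1$. AOR converges for all symmetric positive definite systems, all conflict graphs of delay at most $\tau$ and all admissible orders if and only if*

$$0<\omega\le\frac{2}{2\tau+1}.$$

*For any larger $\omega$ it diverges on some system with the natural cyclic order and the constant delay $\tau$.*

*Proof.* We always have $\rho\le2\tau$. The graph that joins all pairs at distance at most $\tau$ is periodic. It has $\rho=2\tau$, as one sees by testing with constant vectors on long intervals. $\square$

**Corollary 2.3.** *Let $\Gamma$ have bounded delay. A factor $1<\omega<2$ is safe for all systems and admissible orders if and only if $\Gamma$ has finitely many edges. The factor $\omega=1$ is safe if and only if all but finitely many vertices have degree at most one.*

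*Proof.* Infinitely many edges force $\rho\ge1$. Infinitely many vertices of degree at least two force $\rho\ge\sqrt2$, and otherwise $\rho\le1$. $\square$

**Corollary 2.4.** *Theorem 2.1 also holds for complex Hermitian positive definite systems, and for block relaxation with exact block solves.*

*Proof.* Scale the diagonal blocks to identities. Each off-diagonal block then has norm less than one. Lemmas 1 and 2 hold with $\operatorname{Re}(s_t^*A_{i_ti_j}s_j)$ in place of $a_{i_ti_j}s_ts_j$. The counterexamples have real blocks of size one, so they remain valid. $\square$

The closest earlier result known to us is that of Sun, Hannah and Yin [15]. They treat general smooth functions and orders that visit every unknown within a bounded time. In our notation their condition is

$$\omega<\frac{2}{(2\tau+1)\lambda_{\max}(A)},$$

and they do not claim that its constant is sharp. The sufficiency half of Theorem 2.1 refines their energy argument by removing $\lambda_{\max}(A)$ and replacing $2\tau$ by $\rho(\Gamma)$. The limit point argument in Lemma 2 is in the manner of Amemiya and Ando [1]. We know of no earlier exact converse.

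The classical theory of Chazan and Miranker [5] covers all delays at once, but requires the spectral radius of the matrix $(|\delta_{ik}-a_{ik}|)$ to be less than one. Many positive definite matrices fail this test. The results of Avron, Druinsky and Gupta [3] and of Carson and Ma [4] concern randomly chosen unknowns. So does the lower bound on attainable speed-up by Cheung, Cole and Tao [7].

## 3. Parallel implementation.

Many implementations place a barrier after each sweep. Within a sweep, each update may then use either the old or the new value of an unknown already relaxed. This is the choice described informally in [10], and it is the step-asynchronous model of Vigna [16]. In this setting the threshold can be found for each matrix. The *reverse* of a sweep has the opposite order and the same graph on the unknowns.

**Theorem 3.1.** *Let $A$ be positive definite with unit diagonal, and let $\omega>0$. Let $\mathcal S$ be a nonempty set of sweeps, and let $\mu$ be the largest value of $\lambda_{\max}(A_G)$ over their graphs.*

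*(a) If $\omega<2/\mu$, every sequence of sweeps from $\mathcal S$ converges. A sweep with matrix $M$, taking the error $e$ to $e'$, satisfies*

$$\|e'\|_A^2\le\Big(1-\frac{(2/\omega-\mu)\,\lambda_{\min}(A)}{\|M\|^2}\Big)\|e\|_A^2 .\tag{6}$$

*(b) Suppose $\mathcal S$ contains the reverse of each of its members. Then $\omega<2/\mu$ is also necessary. Moreover, the largest possible $A$-norm of a product of $2k$ sweeps is exactly $\theta^{2k}$, where $\theta=\max_{\mathcal S}\|I-M^{-1}A\|_A$.*

**Proof.** For one sweep, Lemma 1 and (5) give

$$\|e'\|_A^2=\|e\|_A^2-s^T\Big(\frac2\omega I-A_G\Big)s,\qquad s=-M^{-1}Ae.\tag{7}$$

Since $\|s\|^2\ge\lambda_{\min}(A)\|e\|_A^2/\|M\|^2$, we obtain (6). The set $\mathcal S$ is finite, so (a) follows.

The map $e\mapsto s$ is invertible. Hence (7) shows that $\theta<1$ if and only if $\omega<2/\mu$. The reverse of a sweep has matrix $M^T$, and $I-M^{-T}A$ is the adjoint of $I-M^{-1}A$ in the $A$-inner product. A sweep attaining $\theta$, followed by its reverse, therefore has the eigenvalue $\theta^2$. Repeating this pair proves (b). $\square$

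Identity (7) is the one behind the Householder–John theorem [11]. The use of adjoints in (b) is a known device for joint spectral radii [14]. Symmetric systems in which groups of unknowns are updated simultaneously from current data were studied in [2].

If no graph has an edge, then $\mu=1$ and we recover the theorem of [10] for each matrix. That theorem does not extend to a free choice between old and new values, even for the five-point Laplacian on the unit square with mesh size $h$. For that matrix the entrywise absolute value $|A|$ is similar to $A$ by a checkerboard change of signs. Hence $\lambda_{\max}(A_G)\le\lambda_{\max}(A)=1+\cos\pi h$, with equality for the complete graph. The exact range under a free choice is thus $0<\omega<2/(1+\cos\pi h)$.

Often only a bound $\lambda_{\max}(A)\le\Lambda$ is known. In that case reversal is not needed for the converse. Let $\mathcal G$ be a family of finite graphs whose vertices are numbered by position in the sweep. Call $\mathcal G$ *repeatable* if, for every $G\in\mathcal G$ and every $N$, some member of $\mathcal G$ contains $NG$ as an induced subgraph. Define

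$$\mu(\mathcal G,\Lambda)=\sup\lambda_{\max}(A_G),$$

where the supremum is over $G\in\mathcal G$ and over positive semidefinite $A$ of matching order with unit diagonal and $\lambda_{\max}(A)\le\Lambda$.

**Theorem 3.2.** *Let $\mathcal G$ be repeatable, let $\Lambda>1$, and put $\mu=\mu(\mathcal G,\Lambda)$.*

*(a) If $0<\omega<2/\mu$, every sequence of sweeps with graphs in $\mathcal G$, in any orders, converges on every positive definite system with $\lambda_{\max}(A)\le\Lambda$.*

*(b) If $\omega>2/\mu$, there is such a system on which one sweep with graph in $\mathcal G$, repeated in the natural order, diverges.*

**Proof.** The class of matrices is invariant under symmetric permutations, so (a) follows from Theorem 3.1(a).

For (b), choose $A$ and $G$ with $\omega\lambda_{\max}(A_G)>2$. After mixing $A$ with a small multiple of $I$ we may assume $\lambda_{\max}(A)<\Lambda$. Apply Lemma 3 with $\varepsilon=\Lambda-\lambda_{\max}(A)$, and take a member of $\mathcal G$ containing $NG$ as an induced subgraph. Place $C$, scaled to unit diagonal, on that subgraph and the identity on the remaining vertices. Lemma 3 holds for every order, so it holds for the one induced by the natural order. $\square$

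## 4. Multi-processor performance.

We now evaluate these thresholds for common ways of reading shared data. Consider three families of sweeps with delay at most $\tau\ge1$.

- In the *pipelined* family $\mathcal P_\tau$, each update misses the $\tau$ updates before it, or all earlier updates of the sweep if there are fewer.
- In the family $\mathcal C_\tau$ of *consistent reads*, each update sees a snapshot. Thus $K_t$ is empty or is an interval of length at most $\tau$ ending at $t-1$.
- In the family $\mathcal I_\tau$ of *inconsistent reads*, $K_t$ is any subset of the preceding $\tau$ updates of the sweep.

We have $\mathcal P_\tau\subset\mathcal C_\tau\subset\mathcal I_\tau$. All three families are repeatable; for $\mathcal P_\tau$, leave $\tau$ positions between consecutive copies. By Theorem 3.2 the threshold for each is $2/\mu$. Let

$$\Phi_\tau(\theta)=\sum_{|k|\le\tau}e^{ik\theta}=\frac{\sin(\tau+\frac12)\theta}{\sin\frac12\theta}$$

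be the Dirichlet kernel.

**Theorem 4.1.** *For $\tau\ge1$ and $\Lambda>1$,*

$$\mu(\mathcal P_\tau,\Lambda)=\frac{\Lambda}{2\pi}\max\Big\{\int_S\Phi_\tau\,d\theta:\ S\subset[-\pi,\pi],\ |S|=\frac{2\pi}{\Lambda}\Big\}.\tag{8}$$

*For $2\le\Lambda\le\tau$, with absolute implied constants,*

$$\mu(\mathcal P_\tau,\Lambda)=\frac{2}{\pi^2}\,\Lambda\ln\frac\tau\Lambda+O(\Lambda),\tag{9}$$

$$\mu(\mathcal C_\tau,\Lambda)=\Theta\Big(\Lambda\Big(1+\ln\frac\tau\Lambda\Big)\Big),\tag{10}$$

$$\tfrac18\sqrt{\tau\Lambda}\le\mu(\mathcal I_\tau,\Lambda)\le1+\sqrt{2\tau\Lambda}.\tag{11}$$

**Proof.** Write $\langle f\rangle$ for the mean of $f$ over $[-\pi,\pi]$. Given $A$ in the class and a real unit vector $\sigma$, put

$$f(\theta)=\sum_{t,j}a_{tj}\sigma_t\sigma_je^{i(t-j)\theta}.$$

Then $0\le f\le\Lambda$ and $\langle f\rangle=1$. For the pipelined graph $G$ we have $\sigma^TA_G\sigma=\langle f\Phi_\tau\rangle$.

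Conversely, let $f$ satisfy $0\le f\le\Lambda$ and $\langle f\rangle=1$. Since $\Phi_\tau$ is even, we may replace $f$ by its even part. The Toeplitz matrix $a_{tj}=\hat f(t-j)$ of order $n$ then belongs to the class. For the constant unit vector,

$$\sigma^TA_G\sigma=\sum_{|k|\le\tau}\Big(1-\frac{|k|}n\Big)\hat f(k)\longrightarrow\langle f\Phi_\tau\rangle\qquad(n\to\infty).$$

Thus $\mu(\mathcal P_\tau,\Lambda)$ is the maximum of $\langle f\Phi_\tau\rangle$ over such $f$. It is attained by putting $f=\Lambda$ on the set of measure $2\pi/\Lambda$ where $\Phi_\tau$ is largest, and $f=0$ elsewhere. This is (8).

Now let $2\le\Lambda\le\tau$. For $0<\theta\le\pi/2$ we have $1/\sin\frac12\theta=2/\theta+O(1)$, and the positive part of the sine has mean $1/\pi$. Hence

$$Q:=\frac1{2\pi}\int_{|\theta|\le\pi/\Lambda}(\Phi_\tau)_+\,d\theta=\frac2\pi\int_0^{(\tau+1/2)\pi/\Lambda}\frac{(\sin u)_+}{u}\,du+O(1)=\frac2{\pi^2}\ln\frac\tau\Lambda+O(1).$$

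For $|\theta|\ge\pi/\Lambda$ we have $|\Phi_\tau|\le\pi/|\theta|\le\Lambda$. So $\langle f\Phi_\tau\rangle\le\Lambda Q+\Lambda$ for every permitted $f$.

For a lower bound, take $f=\Lambda$ where $|\theta|\le\pi/\Lambda$ and $\Phi_\tau>0$. Spread the remaining mass uniformly over $|\theta|>\pi/2$. There $f\le2\le\Lambda$ and $|\Phi_\tau|\le\sqrt2$, so $\langle f\Phi_\tau\rangle\ge\Lambda Q-\sqrt2$. This proves (9).

The matrix of ones of order $\lfloor\Lambda\rfloor$ shows that $\mu(\mathcal P_\tau,\Lambda)\ge\lfloor\Lambda\rfloor$. Together with (9), this gives the lower bound in (10). For the upper bound we use a dyadic estimate.

**Lemma 5.** *Let $A$ be positive semidefinite with unit diagonal and order at most $m$, and let $\lambda_{\max}(A)\le\Lambda\le m$. Form $X$ by keeping an initial segment of each row of $A$ and setting the other entries to zero. Then*

$$\|X\|\le\beta_m:=\Lambda\Big(5+\log_2\frac m\Lambda\Big).$$

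*Proof.* By binary expansion, each initial segment is a disjoint union of dyadic intervals of distinct lengths $2^\ell\le m$. Write $X=\sum_\ell X_\ell$ accordingly. Grouping the rows of $X_\ell$ by their interval displays $X_\ell$ as a direct sum of submatrices of $A$, each with $2^\ell$ columns.

Each such submatrix has norm at most $\Lambda$. Since $A^2\preceq\Lambda A$, each column of $A$ has squared length at most $\Lambda$, so the norm is also at most $\sqrt{2^\ell\Lambda}$. The levels with $2^\ell\le\Lambda$ therefore contribute less than $4\Lambda$ in total. There are at most $1+\log_2(m/\Lambda)$ other levels. $\square$

Cut a sweep with consistent reads into blocks $I_1,I_2,\dots$ of $\tau$ consecutive updates (the last may be shorter), and let $I_0$ be empty. For $t\in I_k$, the set $K_t$ is a difference of two initial segments of $I_{k-1}\cup I_k$. Lemma 5 and the Cauchy–Schwarz inequality give

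$$W(\sigma)\le4\beta_{2\tau}\sum_k\|\sigma_{I_k}\|\,\|\sigma_{I_{k-1}\cup I_k}\|\le4\sqrt2\,\beta_{2\tau}\|\sigma\|^2 .$$

Since $\sigma^TA_G\sigma=\|\sigma\|^2+W(\sigma)$, this completes (10).

For (11), each row of $A_G-I$ has at most $2\tau$ nonzero entries, and their squares sum to at most $\Lambda$. Its absolute row sums are therefore at most $\sqrt{2\tau\Lambda}$, which gives the upper bound.

For the lower bound let $k=\lfloor\Lambda/2\rfloor$, so that $k\ge\Lambda/4$. Let $h$ be the largest power of two with $2hk\le\tau$, so that $hk>\tau/4$. Let $H$ be the Sylvester–Hadamard matrix of order $h$, and let $J_k$ be the $k\times k$ matrix of ones. Put

$$A=\begin{pmatrix}I&H/\sqrt h\\ H^T/\sqrt h&I\end{pmatrix}\otimes J_k .$$

This matrix has unit diagonal, eigenvalues $0$ and $2k\le\Lambda$, and order at most $\tau$. Every graph on its indices therefore lies in $\mathcal I_\tau$. Let $G$ consist of the pairs with $a_{tj}>0$. At least half the entries of $H$ are positive, so the constant unit vector gives

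$$\lambda_{\max}(A_G)\ge\frac{h^2k^2/\sqrt h}{2hk}=\frac12\sqrt{k\cdot hk}\ge\frac18\sqrt{\tau\Lambda}.\qquad\square$$

The upper bounds in (10) and (11) use only that any $2\tau+1$ consecutive updates relax distinct unknowns. By Lemma 2, the resulting conditions on $\omega$ also ensure convergence without barriers, for the cyclic order with $n>2\tau$.

**Corollary 4.2.** *Let $A$ be positive definite with unit diagonal and order $n$. Put $\Lambda=\lambda_{\max}(A)$ and $\omega=1/(3\beta_n)$. Every sweep with consistent reads, whatever its order and its delays, multiplies $\|e\|_A^2$ by at most $1-3\lambda_{\min}(A)/(16\beta_n)$.*

*Proof.* Number the unknowns in the order of the sweep. The matrix $L$ in (5) keeps an initial segment of each row, so $\|L\|\le\beta_n$. Hence $\lambda_{\max}(A_G)=\lambda_{\max}(A-L-L^T)\le3\beta_n$ and $\|M\|\le4\beta_n$. Now apply (6). $\square$

A fixed error reduction thus takes $O(\kappa\log n)$ such sweeps, where $\kappa$ is the condition number of $A$. Oswald [12] found the same order for the worst case of optimally relaxed serial SOR; see also [13].

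Lemma 5 is a form of the Rademacher–Menshov argument, and the Fourier representation of band truncation used for (8) is standard [17]. Cheung and Cole [6] use a dyadic argument for asynchronous coordinate descent on convex functions. Their condition on $1/\omega$ has one term logarithmic in the cycle length and another linear in $\tau$. For fixed $\Lambda$, Theorem 4.1 shows that the true growth of $1/\omega$ for sweeps is $\log\tau$ with consistent reads and $\sqrt\tau$ with inconsistent reads.

Finally we return to the general iteration (1), with no barriers and no eigenvalue bound. Suppose it is run on $p$ processors. Each processor performs one update at a time, and an update can miss only those written while it is in progress.

**Corollary 4.3.** *Let $1\le q=p-1\le\tau$. AOR converges for all positive definite systems, all runs on $p$ processors with delay at most $\tau$, and all admissible orders, if and only if $0<\omega\le2/(1+\rho^*)$. Here $\rho^*$ depends only on $p$ and $\tau$, and*

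$$\sqrt{q\tau}\le\rho^*\le\sqrt{q\tau}\,\min\big\{2,\ 1+5(q/\tau)^{1/4}\big\}.$$

*In particular, the threshold is asymptotic to $2/\sqrt{(p-1)\tau}$ as $\tau/p\to\infty$.*

*Proof.* By Theorem 2.1, the first assertion holds with $\rho^*=\sup\rho(\Gamma)$, the supremum being over these runs.

For the lower bound, let $q$ processors each begin an update and write only after the remaining processor has completed $k=\tau-q+1$ updates. Let them miss all earlier updates of this round, and repeat the round forever. Each round gives a clique on $q$ vertices joined to $k$ independent vertices. Its largest eigenvalue satisfies $\lambda^2=(q-1)\lambda+qk$ and $\lambda\ge q$. Hence $\lambda^2\ge q(q-1+k)=q\tau$.

For the upper bounds, let $X$ be the zero-one matrix with $X_{tj}=1$ when $j\in K_t$. The adjacency matrix is $X+X^T$. The row sums of $X$ are at most $\tau$. Its column sums are at most $q$, because at most $q$ other updates are in progress when one is written. A nonnegative matrix with row sums at most $\alpha$ and column sums at most $\alpha'$ has norm at most $\sqrt{\alpha\alpha'}$. So $\rho\le2d$, where $d=\sqrt{q\tau}\le\tau$.

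Call $t$ *slow* if $|K_t|>d$, and split $X$ into three parts.

- The rows that are not slow have row sums at most $d$. They contribute at most $2\sqrt{dq}$ to $\|X+X^T\|$.
- Two slow updates of the same processor are more than $d$ apart. So $K_t$ contains at most $q(\tau/d+1)\le2d$ slow updates, and the entries with slow row and slow column contribute at most $2\sqrt{2dq}$.
- The remaining entries have slow rows and columns that are not slow. They form a bipartite graph, which contributes at most $d$.

Therefore $\rho\le d+5\sqrt{dq}$, which is the second upper bound. $\square$

A similar geometric mean of concurrency and maximum delay appears in the upper bounds of Koloskova, Stich and Jaggi [9] for asynchronous stochastic gradient descent. For a survey of the older theory of asynchronous iterations, see [8].

Three matters are not settled here. Theorem 2.1 assumes bounded delay, and Lemma 4 depends on that assumption. Theorem 3.2 does not decide the endpoint $\omega=2/\mu$. The leading constants in (10) and (11) remain to be found.

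## REFERENCES

[1] I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), 26 (1965), pp. 239–244.

[2] E. A. Asarin, V. S. Kozyakin, M. A. Krasnosel'skii and N. A. Kuznetsov, *Stability Analysis of Desynchronized Discrete Systems* (in Russian), Nauka, Moscow, 1992.

[3] H. Avron, A. Druinsky and A. Gupta, *Revisiting asynchronous linear solvers: provable convergence rate through randomization*, J. ACM, 62 (2015); arXiv:1304.6475.

[4] E. Carson and Y. Ma, *Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis*, arXiv:2609.15605, 2026.

[5] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[6] Y. K. Cheung and R. Cole, *A unified approach to analyzing asynchronous coordinate descent and tatonnement*, arXiv:1612.09171, 2016.

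[7] Y. K. Cheung, R. Cole and Y. Tao, *Parallel stochastic asynchronous coordinate descent: tight bounds on the possible parallelism*, arXiv:1811.05087, 2018.

[8] A. Frommer and D. B. Szyld, *On asynchronous iterations*, J. Comput. Appl. Math., 123 (2000), pp. 201–216.

[9] A. Koloskova, S. U. Stich and M. Jaggi, *Sharper convergence guarantees for asynchronous SGD for distributed and federated learning*, Advances in Neural Information Processing Systems 35, 2022.

[10] R. Leland and J. Rollett, *A convergence proof for asynchronous over-relaxation*, technical note, Sandia National Laboratories.

[11] J. M. Ortega and R. J. Plemmons, *Extensions of the Ostrowski–Reich theorem for SOR iterations*, Linear Algebra Appl., 28 (1979), pp. 177–191.

[12] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994), pp. 245–255.

[13] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math., 135 (2017); arXiv:1510.04727.

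[14] E. Plischke and F. Wirth, *Duality results for the joint spectral radius and transient behavior*, Linear Algebra Appl., 428 (2008), pp. 2368–2384.

[15] T. Sun, R. Hannah and W. Yin, *Asynchronous coordinate descent under more realistic assumptions*, Advances in Neural Information Processing Systems 30, 2017; arXiv:1705.08494.

[16] S. Vigna, *Supremum-norm convergence for step-asynchronous successive overrelaxation on M-matrices*, arXiv:1404.3327, 2014.

[17] R. Bhatia, *Pinching, trimming, truncating, and averaging of matrices*, Amer. Math. Monthly, 107 (2000), pp. 602–608.
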